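# A hard phase makes every efficient diffusion drift fragile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari and Vu showed that a polynomial-time drift for a denoising diffusion can be altered slightly so that it samples incorrectly. Their theorem needs the drift to be nearly zero below a threshold, and a robust efficient test to succeed immediately above that threshold.

We remove both requirements. Suppose that estimation over a set of small Gaussian width is computationally hard at one signal-to-noise ratio and easy at another. Then *every* polynomial-time drift can be replaced by one whose sampler outputs any prescribed point, and which denoises at least as well on nearly every input at every noise level. If the threshold is sharp, or if rough estimates can be refined efficiently, the two drifts coincide on nearly every input. For sparse rank-one matrices, the planted clique conjecture makes the exceptional probability superpolynomially small.

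## 1 Introduction

### 1.1 Background

A denoising diffusion [HJA20] turns an estimator into a sampler. Let $\mu$ be a law on the unit ball $\mathsf B\subset\mathbb R^d$, let $x\sim\mu$, and let $y_t=tx+W_t$ for an independent Brownian motion $W$. Score matching trains a drift $\hat m(y,t)$ to make
$$\mathrm{MSE}_t(\hat m)=\mathbb E\|\hat m(y_t,t)-x\|^2$$
small. With a fresh Brownian motion $B$ and a step size $\Delta$, one then runs
$$\hat y_0=0,\qquad \hat y_{t+\Delta}=\hat y_t+\Delta\,\hat m(\hat y_t,t)+B_{t+\Delta}-B_t,\tag{1}$$
and outputs $\hat m(\hat y_t,t)$ at a large time.

The ideal drift is the posterior mean $\mathbb E[x\mid y_t]$. For many simple laws it is believed to be intractable over a range of $t$, called the hard phase. Koehler and Vuong [KV23] observed that this may obstruct diffusion sampling.

Montanari and Vu [MV25, Theorem 1] proved such an obstruction. They start from a polytime drift with $\|\hat m_0\|\le1$ and make two hypotheses about a threshold $t_{\rm alg}$.

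* **(N)** For all constants $\varepsilon,\varepsilon'>0$, $\int_0^{(1-\varepsilon')t_{\rm alg}}\mathbb P(\|\hat m_0(y_t,t)\|\ge\varepsilon)\,dt=O(\eta_1)$.
* **(T)** There are a constant $c\in(0,1)$, a sequence $\delta=o(1)$ and a polytime test $\phi$ with $\int_{(1+\delta)t_{\rm alg}}^\infty\mathbb P(\phi(y_t,t)=0)\,dt=O(\eta_2)$. With high probability, $\phi(V+W_t,t)=0$ for all $t\ge(1+\delta)t_{\rm alg}$ and all $\|V\|\le ct_{\rm alg}$.

They obtain a polytime drift $\hat m$ whose samples collapse to $0$, although
$$\mathcal D(\hat m,\hat m_0):=\int_0^\infty\mathbb E\|\hat m(y_t,t)-\hat m_0(y_t,t)\|^2\,dt=O(\eta_1+\eta_2).\tag{2}$$

These hypotheses ask for more than hardness. Hypothesis (N) restricts the drift. It excludes natural attempts to escape the obstruction, such as pushing the state toward a sample of the drift's own choosing throughout the hard phase. The pair of hypotheses also describes a sharp transition. In tensor PCA no such transition is expected, since polytime algorithms succeed at every constant multiple of the conjectured scale [Li25, KX25]. This leads to the following question.

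> **Q:** Does a hard phase make every polytime drift fragile, whatever the drift does and however gradual the transition is?

### 1.2 Summary of results

We answer yes when the hard phase has the form given in Assumption 1 below. That assumption concerns $\mu$ alone.

**1. (Theorem 1)** Every polytime drift $\hat m_0$ has a modification $\hat m$ with three properties.

* **M1.** It runs in polynomial time.
* **M2.** At each $t$, $\|\hat m(y_t,t)-x\|\le\|\hat m_0(y_t,t)-x\|$ outside a rare event. If $\hat m_0$ is nearly optimal, then $\mathcal D(\hat m,\hat m_0)$ is also small.
* **M3.** Its samples concentrate at any point that we prescribe.

**2. (Theorem 2)** Suppose also that rough estimates can be refined efficiently, as happens above a sharp threshold. Then we can arrange $\hat m(y_t,t)=\hat m_0(y_t,t)$ outside a rare event, with no optimality condition on $\hat m_0$.

**3. (Corollaries 3.1–3.3)** For sparse rank-one matrices and tensors, a constant gap in mean square error at one noise level gives $\mathcal D=n^{-\omega(1)}$ for every $\hat m_0$. For matrices, hardness of planted clique suffices. By comparison, [MV25, Corollary 3.2] assumes that (N) holds at a superpolynomial rate. We also treat linear codes and solution sets of constraint satisfaction problems.

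**4. (Corollary 4.1)** Under (N) and (T) themselves, our method divides the bound (2) by $t_{\rm alg}$, up to logarithmic factors and a superpolynomially small additive term.

**Roadmap.** Section 2 discusses scope and earlier work. Section 3 states the main theorems and examples. Section 4 states the reduction behind them. Proofs are in the appendices.

**Notation.** Everything is indexed by $d\to\infty$, and inequalities are asserted for large $d$. "W.h.p." means with probability $1-o(1)$. Grid times are the elements of $\mathbb N\Delta$. Appendix A collects the standard estimates that we use.

## 2 Discussion

**Setting.** A polytime map is computed by a sequence of algorithms on real inputs, one for each $d$, in time $d^{O(1)}$. Parameters depending on $d$ may be built in, and randomness is allowed unless we say otherwise. We call $\hat m_0$ *admissible* if it is deterministic, polytime and $\mathsf B$-valued. Projection onto $\mathsf B$ never increases the estimation error. We fix any step size with $d^{-O(1)}\le\Delta\le1$.

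Our drifts use a random seed, drawn once and independent of everything else. All probabilities include the seed. By Markov's inequality, most seeds give a deterministic drift that satisfies M3 and the integrated bounds, with any diverging factor lost in those bounds.

**Limitations.** As in [MV25], hardness is assumed, and we do not claim that training finds the bad drift. Our drift is not Lipschitz and, unlike theirs, depends on $\Delta$. However, M2 holds at every individual time, including grid times.

Assumption 1 requires a set of small Gaussian width, and a hard phase that extends a large constant factor beyond the squared width. It is therefore not implied by (N) and (T), which we treat separately in Corollary 4.1. We have not optimized constants or powers of logarithms.

**Further related work.** A drift close to the true posterior mean samples well [CCL+23, GMRR26], so some hardness assumption is necessary. Song [Son24] proves hardness of learning scores from data, and [BGKM26] studies diffusions for random constraint satisfaction problems. Zhou [Zho26] shows that small tail perturbations of a score can make moments of the Euler scheme diverge, and [CCSW26] shows that Langevin dynamics is not robust to small score errors. Here the drifts are bounded, the starting drift is arbitrary, and the diffusion fails with probability tending to one.

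Two ideas come from [MV25]: switching a drift off by a test that separates noised data from generated states, and testing with $\langle z,y\rangle/t$. Comparing a denoiser with its own simulated future appears in [DDDD23]. We hide a signal in Gaussian noise by the second moment method [IS03], in the spirit of covert communication [BGT13] and undetectable backdoors [GKVZ22]. Lemma D.1 is a Gaussian counterpart of hardness amplification for planted clique [HS24, NR25].

## 3 Arbitrary polytime drifts and incorrect diffusion sampling

### 3.1 General result

Fix a parameter $L=L(d)\ge(\log d)^2$. The choice $L=(\log d)^2$ suffices for all our examples. For compact $S\subseteq\mathsf B$, let
$$w(S)=\mathbb E\sup_{z\in S}|\langle z,g\rangle|,\qquad g\sim\mathsf N(0,I_d).$$

**Assumption 1 (Hard phase).** There are a compact set $S\subseteq\mathsf B$, constants $0<a<b\le1$, a rate $\eta=\eta(d)$, and times $t_0\le t_1\le dL^2$ with $L^{200}\le\min(d,t_0)$, such that the following hold with $\gamma=b-a$.

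1. *(Small width)* $w(S)\le\gamma\sqrt{t_0}/50$.
2. *(Hard below $t_0$)* Every polytime $S$-valued estimator $f$ satisfies
$$\sup_{t\le t_0}\mathbb P\big(\langle f(y_t,t),x\rangle\ge a\big)=O(\eta).$$
3. *(Easy above $t_1$)* Some deterministic polytime $S$-valued estimator $\Pi$ satisfies
$$\sup_{t\ge t_1}\mathbb P\big(\langle\Pi(y_t,t),x\rangle<b\big)=O(\eta).$$

Typically $S$ is the support of $\mu$. By conditions 1 and 3, exhaustive search over $S$ achieves correlation above $a$ at time $t_0$, so condition 2 describes an information-computation gap. The constant $a$ may be close to $1$, and $t_1/t_0$ may be polynomially large. Since $y_t/t\approx x$ for $t\gg d$, condition 3 only asks for a way to round to $S$.

For $\zeta\ge0$, call $\hat m_0$ *$\zeta$-optimal* if every polytime drift $m'$ satisfies
$$\int_{t_0/2}^{2t_1}\big[\mathrm{MSE}_t(\hat m_0)-\mathrm{MSE}_t(m')\big]\frac{dt}t\le\zeta.$$

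**Theorem 1.** *Suppose Assumption 1 holds. For every admissible $\hat m_0$ and every $z_\star\in\mathsf B$ there is a drift $\hat m$, with $\|\hat m\|\le1+1/L$, such that:*

**M1.** *$\hat m$ is polytime.*

**M2.** *Uniformly in $t>0$,*
$$\mathbb P\big(\|\hat m(y_t,t)-x\|>\|\hat m_0(y_t,t)-x\|\big)\le O(\eta)+e^{-L}.$$
*Moreover,*
$$\int_0^\infty\mathbb E\Big[\big(\|\hat m(y_t,t)-x\|^2-\|\hat m_0(y_t,t)-x\|^2\big)_+\Big]dt\le L^{37}\eta+e^{-L}.\tag{3}$$
*If $\hat m_0$ is $\zeta$-optimal, then also $\mathcal D(\hat m,\hat m_0)\le L^{39}(\eta+\zeta)+e^{-L}$.*

**M3.** *W.h.p., the process (1) satisfies $\|\hat m(\hat y_t,t)-z_\star\|\le1/L$ at all grid times $t\ge3t_1$.*

For $z_\star=0$, testing against the norm shows that the Wasserstein distance satisfies $W_1(\hat m(\hat y_t,t),x)\ge\mathbb E\|x\|-o(1)$. This is the sampling error in [MV25]. All bounds are uniform in $z_\star$. Drawing $z_\star$ as part of the seed therefore produces any efficiently samplable output law on $\mathsf B$, up to $o(1)$ in $W_1$.

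One more condition on $\mu$ makes the two drifts agree.

**Assumption 2 (Refinement).** There is a deterministic polytime $S$-valued map $R(z,y,t)$ such that, uniformly in $t\ge t_*:=(1+\gamma/16)t_0$,
$$\mathbb P\big(\exists z\in S:\ \langle z,x\rangle\ge a,\ \langle R(z,y_t,t),x\rangle<b\big)=O(\eta).$$

If the threshold is sharp, in the sense that $t_1\le t_*$, take $R(z,y,t)=\Pi(y,t)$. Assumption 2 also holds in gradual cases such as tensor PCA.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every admissible $\hat m_0$ and every $z_\star\in\mathsf B$ there is a drift $\hat m$ that satisfies all conclusions of Theorem 1, and also*
$$\sup_{t>0}\mathbb P\big(\hat m(y_t,t)\ne\hat m_0(y_t,t)\big)\le O(\eta)+e^{-L},\qquad \mathcal D(\hat m,\hat m_0)\le L^{37}\eta+e^{-L}.$$

The proofs are in Appendix C. Neither construction depends on $\eta$.

The idea is to run the original sampler forward from the input $(y,t)$ and inspect the point $z\in S$ that it produces. A trajectory that arrives at $z$ must acquire its correlation with $z$ at some time. If it does so before $t_0$, the simulation has solved a problem that is hard on noised data, so the input is probably not noised data. If it does so later, the drift overshoots $y/t$ in the direction $z$, and this certifies that the drift can be improved at that input. In both cases we can afford to alter the drift.

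### 3.2 Example: Sampling low-rank matrices and tensors

Let $B_{n,k}$ be the set of unit vectors in $\{0,\pm k^{-1/2}\}^n$. For fixed $q\ge2$, let $\mu_{n,k,q}$ be the law of $u^{\otimes q}$ with $u$ uniform on $B_{n,k}$, so that $d=n^q$. The case $q=2$ is the running example of [MV25]. The case $k=n$, $q\ge3$ is tensor PCA.

**Corollary 3.1.** *For each $q\ge2$ and $\beta\in(0,1]$ there are constants $C,C'$ with the following property. Let $\mu=\mu_{n,k,q}$ with $(\log n)^{500}\le k\le n$. Suppose that, at the single time $t=Ck\log(2en/k)$, every polytime estimator has mean square error at least $\beta$ for all large $n$.*

*Then for every admissible $\hat m_0$ and every $z_\star\in\mathsf B$ there is a polytime drift $\hat m$ such that*
$$\sup_{t>0}\mathbb P\big(\hat m(y_t,t)\ne\hat m_0(y_t,t)\big)+\mathcal D(\hat m,\hat m_0)=O(n^{-D})\quad\text{for every }D>0,$$
*and M3 holds with $t_1=C'n^{q-1}$.*

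In its range of $k$, Conjecture 3.1 of [MV25] implies this hypothesis for $q=2$. That conjecture asserts error $1-o(1)$ at every time up to any fixed fraction of $n/2$. For smaller $k$, a standard conjecture is enough.

**Corollary 3.2.** *Let $(\log n)^{500}\le k\le\sqrt n$. Suppose that every polytime algorithm recovers a planted $k$-clique in $G(n,1/2)$ with probability at most $1/2$ for all large $n$. Then the conclusion of Corollary 3.1 holds for $\mu_{n,k,2}$.*

### 3.3 Other examples

The next statement applies to solution sets of constraint satisfaction problems, which [MV25] left for later work.

**Corollary 3.3.** *Let $\mu$ be supported on a set $S\subseteq\{\pm d^{-1/2}\}^d$ that has a deterministic polytime membership test. Take $L=(\log d)^2$ and $t_1=dL^2$.*

*(i) Suppose condition 2 of Assumption 1 holds for some $a\in(0,1)$, some $\eta\ge e^{-L}$, and*
$$t_0=\max\{5000(1-a)^{-2}\log(2|S|),\,L^{200}\}.$$
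*Then Theorem 1 applies.*

*(ii) Let $\mu$ be uniform on a binary linear code $S$ of relative distance at least a constant $\delta\in(0,1)$. Suppose every polytime decoder recovers $x$ from $y_t$, at $t=10^4d/\delta^2$, with probability at most $1/2$ for all large $d$. Then Theorem 2 applies with $\eta=d^{-D}$ for every $D$.*

The three corollaries are proved in Appendix D.

## 4 Reduction of incorrect sampling to an alarm

Let $\hat y^0$ be the process (1) with drift $\hat m_0$. For a set $U$ of positive grid times, put $\operatorname{len}(U)=\sum_{t\in U}\Delta/t$. This is its length on a logarithmic scale.

Suppose an efficient alarm often rings along $\hat y^0$. Acting on the alarm changes the trajectory, which may silence it, and a drift has no memory of earlier alarms. We handle both problems by writing a faint mark into the state, in a random direction that $\hat m_0$ cannot detect.

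**Theorem 3.** *Let $\mu$ be any law on $\mathsf B$, let $\hat m_0$ be admissible, and let $z_\star\in\mathsf B$. Suppose $t_-\le t_+\le2dL^2$ and $L^{150}\le\min(d,t_-)$.*

*Let $A(y,t)\in\{0,1\}$ and $v(y,t)\in\mathsf B$ be polytime functions of $(y,t)$ and a seed $\omega$, with $A=0$ for $t\notin[t_-,t_+]$. Assume that for some constant $c_0>0$, w.h.p.,*
$$\operatorname{len}\{t:A(\hat y^0_t,t)=1\}\ge c_0.\tag{4}$$
*Then there is a polytime drift $\hat m$, with $\|\hat m\|\le1+1/L$, such that:*

*(i) For each $t>0$, outside an event of probability at most $\min(e^{-3L},t^{-3})$,*
$$\|\hat m-\hat m_0\|^2\le\frac{2L^{36}A}t,$$
$$\|\hat m-x\|^2-\|\hat m_0-x\|^2\le\begin{cases}4L^{36}A/t&\text{if }v=0,\\0&\text{if }\langle v,\hat m_0-x\rangle\ge1/L.\end{cases}$$
*Here all functions are evaluated at $(y_t,t)$.*

*(ii) W.h.p., $\|\hat m(\hat y_t,t)-z_\star\|\le1/L$ at all grid times $t\ge3t_+/2$.*

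**Corollary 4.1.** *Suppose $\hat m_0$ is admissible, (N) and (T) hold, $L^{200}\le\min(d,t_{\rm alg})$, and $t_{\rm alg}\le dL^2$. For every $z_\star\in\mathsf B$ there is a polytime drift that satisfies M3 from time $2t_{\rm alg}$ on, with*
$$\mathcal D(\hat m,\hat m_0)\le O\big(L^{36}(\eta_1+\eta_2)/t_{\rm alg}\big)+e^{-L}.$$

In particular, $\eta_1$ and $\eta_2$ no longer have to vanish. Both results are proved in Appendix B.

## References

* [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
* [BGKM26] A. Bhatt, M. Gupta, G. Kolossov, A. Montanari. Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems. arXiv:2603.20589.
* [BGT13] B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC, 2013.
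* [Bor82] C. Borell. Positivity improving operators and hypercontractivity. Math. Z. 180, 1982.
* [CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. arXiv:2209.11215.
* [CCSW26] D. Cao, A. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
* [DDDD23] G. Daras, Y. Dagan, A. Dimakis, C. Daskalakis. Consistent diffusion models. arXiv:2302.09057.
* [GKVZ22] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
* [GMRR26] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score. arXiv:2611.23617.
* [HJA20] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS 2020.
* [HS24] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
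* [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
* [KV23] F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score. arXiv:2310.01762.
* [KX25] P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.
* [Li25] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.
* [MV25] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
* [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.
* [NR25] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.
* [Son24] M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272.
* [Zho26] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

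## A Notations and standard estimates

Put
$$\rho_t=\frac{w(S)+L}{\sqrt t},\qquad \theta(t)=L\Big(\sqrt t+\frac{2t}{\sqrt d}\Big).$$
The function $\theta$ is increasing and subadditive. Since $\log d\le\sqrt L$, a union of $e^{O(L)}$ events, each of probability $O(e^{-L^2/2})$, has probability $o(1)$.

Gaussian concentration gives, for $g\sim\mathsf N(0,I_d)$,
$$\mathbb P\Big(\sup_{z\in S}|\langle z,g\rangle|>w(S)+L\Big)\le e^{-L^2/2}.\tag{5}$$
For finite $S\subseteq\mathsf B$ we have $w(S)\le\sqrt{2\log(2|S|)}$.

If $\xi$ is uniform on the unit sphere and independent of a vector $V$, then
$$\mathbb P\big(|\langle\xi,V\rangle|>s\|V\|/\sqrt d\big)\le2e^{-s^2/2}.\tag{6}$$
Hence, if $\xi$ is independent of $(V,B_t)$ and $\|V\|\le2t$, then
$$\mathbb P\big(|\langle\xi,V+B_t\rangle|>\theta(t)\big)\le4e^{-L^2/2}.\tag{7}$$
Also, $\xi$ lies in any fixed ball of radius $r$ with probability at most $(Cr)^{d-1}$, for an absolute constant $C$.

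**Lemma A.1.** *Let $P$ be the law of finitely many steps of (1). Let $Z^h$ be the density with respect to $P$ of the chain whose drift is increased by a bounded function $h(y,t)$. If $\Delta\sum_t\langle h,h'\rangle\le Q$ along every path, then $\mathbb E_P[Z^hZ^{h'}]\le e^Q$.*

*Proof.* The Gaussian transition densities give
$$Z^h=\exp\Big(\sum_t\langle h,B_{t+\Delta}-B_t\rangle-\frac\Delta2\sum_t\|h\|^2\Big).$$
Thus $Z^hZ^{h'}=Z^{h+h'}\exp(\Delta\sum_t\langle h,h'\rangle)$, and $\mathbb E_PZ^{h+h'}=1$. ∎

## B Proofs of reduction results

### B.1 Construction of the drift

Let $\tau_1$ be the last grid time not exceeding $t_-$. Let $\ell_j$ be $L^{-6}\tau_j$ rounded up to a multiple of $\Delta$, and set $\tau_{j+1}=\tau_j+\ell_j$. Let $J$ be the first index with $\tau_{J+1}>t_+$. Let $s_j$ be $L^7\sqrt{\ell_j}$ rounded up to a multiple of $\Delta$. For $j\le J$, define
$$I_j=[\tau_j,\tau_{j+1}),\qquad K_j=[\tau_{j+1},\tau_{j+1}+s_j),\qquad \kappa_j=\frac{L^{15}}{\sqrt{\ell_j}},\qquad \Theta_j=L^{14}\sqrt{\ell_j}.$$
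A mark will be written during $I_j$ and read during $K_j$. The hypotheses on $t_\pm$ give
$$J=O(L^6\log d)=o(L^7),\qquad s_j<\ell_j=O(d/L^4),\qquad \theta(2\tau_j)=O(L^5\sqrt{\ell_j}),\tag{8}$$
$$4L/\sqrt d\le\kappa_j\le L^{-50},\qquad \kappa_j^2\le(1+o(1))L^{36}/t\quad(t\in I_j).\tag{9}$$

Add to the seed independent uniform unit vectors $\xi_0,\dots,\xi_J$ and an independent $\vartheta\sim\mathrm{Unif}[1/4,1/2]$. Put $z'=z_\star+\xi_0/L$ and
$$h(y,t)=A(y,t)\,\kappa_j\big(\xi_j-L^{-40}v(y,t)\big)\qquad(t\in I_j),$$
with $h=0$ at other times. Let $\mathcal C$ be the set of pairs $(y,t)$ that satisfy one of the following:

* **(C1)** $t\le e^L$ and $\langle\xi_0,y\rangle>\theta(t)$.
* **(C2)** $t\in K_j$ and $\langle\xi_j,y\rangle\ge\vartheta\Theta_j$, for some $j\le J$.
* **(C3)** $t>e^L$ and $\|y/t-z'\|\le t^{-1/4}$.

Define
$$\hat m(y,t)=\begin{cases}z'&\text{if }(y,t)\in\mathcal C,\\ \hat m_0(y,t)+h(y,t)&\text{otherwise.}\end{cases}$$
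This drift is polytime and has norm at most $1+1/L$.

### B.2 Noised data: Proof of Theorem 3(i)

The pair $(x,W)$ is independent of the seed. The intervals $K_j$ are disjoint, and $\Theta_j/4>\theta(t)$ on $K_j$ by (8). So (7) gives $\mathbb P((y_t,t)\in\mathcal C)\le8e^{-L^2/2}$ for $t\le e^L$.

For $t>e^L$, membership in $\mathcal C$ requires $\|W_t\|>t^{3/4}$ or $\|x-z'\|\le2t^{-1/4}$. Its probability is therefore at most
$$2d\,e^{-\sqrt t/(2d)}+(2CLt^{-1/4})^{d-1}\le t^{-3}.$$

For $t\in I_j$, we also discard the event $|\langle\xi_j,\hat m_0-x\rangle|>2L/\sqrt d$, which has probability at most $2e^{-L^2/2}$ by (6).

Off these events, $\hat m-\hat m_0=h$. For $t\in I_j$, (9) gives $\|h\|^2\le2L^{36}A/t$ and
$$\|\hat m-x\|^2-\|\hat m_0-x\|^2=\|h\|^2+2\langle h,\hat m_0-x\rangle\le A\big[3\kappa_j^2-2\kappa_jL^{-40}\langle v,\hat m_0-x\rangle\big].$$
If $v=0$, this is at most $4L^{36}A/t$. If $\langle v,\hat m_0-x\rangle\ge1/L$, it is nonpositive because $\kappa_j\le L^{-50}$. At all other times $h=0$. ∎

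### B.3 Analysis of the diffusion process: Proof of Theorem 3(ii)

Let $y'$ be the chain (1) with drift $\hat m_0+h$, driven by the same $B$ as $\hat y$. It is independent of $(\xi_0,\vartheta)$, and it equals $\hat y$ up to and including its first visit to $\mathcal C$. By a union bound, w.h.p.,
$$|\langle\xi_j,B_t-B_s\rangle|\le L\sqrt{t-s}\qquad\text{for all }0\le j\le J\text{ and grid times }s<t\le e^L.\tag{10}$$

**Step 1: the alarm still rings.** Fix $\omega$ and consider paths up to time $\tau_{J+1}$. Let $h,h'$ be built from independent copies $(\xi_j),(\xi'_j)$ of the directions. Since $\kappa_j^2\ell_j=L^{30}$, every path satisfies
$$\Delta\sum_t\langle h,h'\rangle\le L^{30}\sum_{j=1}^J\big(|\langle\xi_j,\xi'_j\rangle|+3L^{-40}\big).$$
By (6), $\mathbb E\exp(\lambda|\langle\xi_j,\xi_j'\rangle|)\le\exp(O(\lambda/\sqrt d))$ for $0\le\lambda\le\sqrt d$. The density of $y'$ with respect to the law $P$ of $\hat y^0$ is $\bar Z=\mathbb E_\xi Z^h$. Lemma A.1 yields
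$$\mathbb E_P\bar Z^2\le\exp\Big(O\big(JL^{30}(d^{-1/2}+L^{-40})\big)\Big)=1+o(1),$$
uniformly in $\omega$. Thus $(\omega,y')$ and $(\omega,\hat y^0)$ are within $o(1)$ in total variation, and (4) holds w.h.p. for $y'$ too.

Let $f_j$ be the fraction of grid times in $I_j$ with $A(y'_t,t)=1$. On that event,
$$c_0\le\sum_jf_j\ell_j/\tau_j\le O(\log d)\max_jf_j.$$
So w.h.p. some $f_j$ is at least $1/L$.

**Step 2: the drift cannot erase the mark.** Put $X_j=\langle\xi_j,y'_{\tau_{j+1}}\rangle$. Summing (1) over $I_j$ gives
$$X_j=Lf_j\Theta_j+\langle\xi_j,y'_{\tau_j}\rangle+\langle\xi_j,B_{\tau_{j+1}}-B_{\tau_j}\rangle+\langle\xi_j,U_j\rangle,$$
where
$$U_j=\Delta\sum_{t\in I_j}\big(\hat m_0-\kappa_jL^{-40}Av\big)(y'_t,t),\qquad\|U_j\|\le2\ell_j.$$
The direction $\xi_j$ is not used before $\tau_j$. By (7), (8) and (10), the second and third terms are w.h.p. $O(L^5\sqrt{\ell_j})$, for all $j$ at once.

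For the last term, compare $y'$ with the chain in which the term $A\kappa_j\xi_j$ is omitted from the drift, both stopped at $\tau_{j+1}$. The vector $U_j$ is a function of $\omega$ and the path, so for the comparison chain it is independent of $\xi_j$. By Lemma A.1, the density of $y'$ with respect to that chain has second moment at most $\exp(L^{30})$. Cauchy–Schwarz and (6) give
$$\mathbb P\big(|\langle\xi_j,U_j\rangle|>6L^{15}\ell_j/\sqrt d\big)\le\big(2\exp(L^{30}-9L^{30}/2)\big)^{1/2}.$$
By (8), $L^{15}\ell_j/\sqrt d=O(L^{13}\sqrt{\ell_j})$. Hence w.h.p. $X_j=(Lf_j+o(1))\Theta_j$ uniformly in $j$. By Step 1, some $X_j$ exceeds $\vartheta\Theta_j$.

**Step 3: the chain enters $\mathcal C$ with a margin.** Since $\vartheta$ is independent of the $X_j$,
$$\mathbb P\big(\exists j:\ |X_j-\vartheta\Theta_j|\le3s_j\big)\le\sum_j24s_j/\Theta_j=O(JL^{-7})=o(1).$$
Assume that no such $j$ exists. Let $i$ be the first index with $X_i>\vartheta\Theta_i$, and put $\sigma=\tau_{i+1}$.

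Consider any chain driven by $B$ whose drift has norm at most $2$. By (10), its $\xi_j$-coordinate changes during $K_j$ by at most
$$2s_j+L\sqrt{s_j}\le3s_j.\tag{11}$$
So $y'$ does not satisfy (C2) before $\sigma$. By (7) and a union bound, w.h.p. it never satisfies (C1). Since $\sigma<e^L$, it follows that $\hat y_\sigma=y'_\sigma$.

**Step 4: the chain stays in $\mathcal C$.** For $t\ge\sigma$, put
$$\tilde y_t=y'_\sigma+(t-\sigma)z'+B_t-B_\sigma.$$
We show that w.h.p. $(\tilde y_t,t)\in\mathcal C$ at all grid times $t\ge\sigma$.

For $t\in K_i$, condition (C2) follows from the margin and (11).

For $\sigma+s_i\le t\le e^L$, write $u=t-\sigma$. W.h.p., $|\langle\xi_0,z_\star\rangle|\le L/\sqrt d$ and $|\langle\xi_0,y'_\sigma\rangle|\le\theta(\sigma)$. With (10) and subadditivity of $\theta$, this gives
$$\langle\xi_0,\tilde y_t\rangle-\theta(t)\ge u/L-2\theta(u)-2\theta(\sigma).$$
Here $\theta(u)=o(u/L)$, because $u,d\gg L^4$. Also $\theta(\sigma)=O(L^5\sqrt{\ell_i})=o(s_i/L)$. Thus (C1) holds.

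For $t>e^L$, we have $\|\tilde y_t-tz'\|\le4\sigma+\|B_t\|$. By Brownian scaling,
$$\sup_{t\ge e^L}t^{-3/4}\|B_t\|=O_{\mathbb P}(e^{-L/4}\sqrt d)=o_{\mathbb P}(1).$$
Since $\sigma=d^{O(1)}$, condition (C3) holds w.h.p. at all these times.

By induction on the grid, $\hat y_t=\tilde y_t$ and $\hat m(\hat y_t,t)=z'$ for all grid times $t\ge\sigma$. Finally, $\sigma\le\tau_{J+1}\le3t_+/2$. ∎

### B.4 Proof of Corollary 4.1

Write $\tau=t_{\rm alg}$ and take $v=0$. Set $A(y,t)=1$ in exactly two cases:

* $t\in[c\tau/8,(1-c/8)\tau]$ and $\|\hat m_0(y,t)\|\ge c/8$;
* $t\in[(1+c/16)\tau,(1+c/8)\tau]$ and $\phi(y,t)=0$.

If the first case occurs along $\hat y^0$ for total time at least $c\tau/8$, then the length in (4) is at least $c/8$. Otherwise, for all grid times $t\le(1+c/8)\tau$,
$$\|\hat y^0_t-B_t\|\le 5c\tau/8+O(1)\le c\tau.$$
Indeed, times outside the first window contribute at most $3c\tau/8+O(1)$. Inside it, alarm times and other times each contribute at most $c\tau/8$. On the event in (T), the second case then occurs throughout its window, whose length is at least $c/20$. So (4) holds w.h.p.

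By (N) and (T), $\int\mathbb P(A(y_t,t)=1)\,dt=O(\eta_1+\eta_2)$. Apply Theorem 3 and integrate its first inequality. The exceptional events contribute $O(e^{-2L})$. ∎

## C Proofs of Theorems 1 and 2

Put $a'=a+\gamma/8$, $b'=b-\gamma/8$ and $r_t(z,y)=\langle z,y\rangle/t$. Assumption 1 gives $\rho_t\le\gamma/32$ for $t\ge t_0/2$. We will apply Theorem 3 with $[t_-,t_+]=[t_0/2,2t_1]$.

### C.1 Witnesses

For $t\in[t_0/2,2t_1]$, call $z\in S$ a *witness* for $(y,t)$ if one of the following holds.

* **(E)** $t\ge t_1$ and $r_t(\Pi(y,t),y)<b'$. This condition does not involve $z$.
* **(F)** $t<t_0$ and $r_t(z,y)\ge a'$.
* **(I)** (Theorem 1 only) $\langle z,\hat m_0(y,t)\rangle-r_t(z,y)\ge\rho_t+1/L$.
* **(R)** (Theorem 2 only) $t\ge t_*$, $r_t(z,y)\ge a'$, and $r_t(R(z,y,t),y)<b'$.

Given a path $(Y_s)$, we extract candidates by visiting the grid times $s\le2t_1$ in decreasing order. Start with a fixed element of $S$, and let $z_s$ be the candidate held on arrival at $s$. At time $s$, try the following vectors in order:

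1. $\Pi(Y_s,s)$, if $s\ge t_1$.
2. (Theorem 2 only) $R(z_s,Y_s,s)$, if $s\ge t_*$.

If a tried vector $z$ has $r_s(z,Y_s)\ge b'$, call $s$ *good* and replace the candidate by the first such vector. Otherwise keep the candidate. Note that $z_t$ depends only on $(Y_s)_{s>t}$.

**Lemma C.1.** *Take $Y=\hat y^0$. W.h.p., the grid times $t$ at which $z_t$ is a witness for $(Y_t,t)$ have length at least $\gamma/40$.*

*Proof.* For grid times $t_0/2\le u<s\le2t_1$, summing (1) gives
$$\frac{Y_s}s-\frac{Y_u}u=\sum_{u\le t<s}\frac\Delta{t+\Delta}\Big(\hat m_0(Y_t,t)-\frac{Y_t}t\Big)+G_{u,s},\qquad G_{u,s}=\sum_{u\le t<s}\frac{B_{t+\Delta}-B_t}{t+\Delta}.$$
The vectors $G_{u,s}$ and $B_u/u$ are isotropic Gaussians with coordinate variance at most $1/u$. By (5) and a union bound, w.h.p. their inner products with all $z\in S$ are at most $\rho_u$ in absolute value, for all such $u,s$. We work on this event.

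If no time is good, then (E) holds throughout $[t_1,2t_1]$ and we are done. Otherwise, let $s\ge t_0$ be the smallest good time and let $z$ be the vector chosen there. Then $z_t=z$ for every $t<s$. Write
$$r(t)=r_t(z,Y_t),\qquad p(t)=\langle z,\hat m_0(Y_t,t)\rangle-r(t).$$
Since $\|Y_t-B_t\|\le t$, we have $|r(t)|\le2$, and so $p(t)\le3$. For grid times $t_0/2\le u<s$,
$$b'-r(u)\le\sum_{u\le t<s}\frac\Delta{t+\Delta}\,p(t)+\rho_u.\tag{12}$$

*Setting of Theorem 1.* If $r(u)\ge a'$ at all grid times in $[t_0/2,t_0)$, then (F) holds there and we are done. Otherwise choose such a $u$ with $r(u)<a'$. The left side of (12) then exceeds $3\gamma/4$.

Let $U$ be the set of grid times in $[u,s)$ at which (I) holds. These times contribute at most $3\operatorname{len}(U)$ to the sum. The other times contribute at most
$$\sum_{u\le t<s}\frac\Delta{t+\Delta}\Big(\rho_t+\frac1L\Big)\le(2+o(1))\rho_u+O\Big(\frac{\log d}L\Big).$$
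Therefore $3\gamma/4\le3\operatorname{len}(U)+3\gamma/32+o(1)$, and so $\operatorname{len}(U)\ge\gamma/6$.

*Setting of Theorem 2.* Whenever $\log(s/u)\le\gamma/8$, inequality (12) gives
$$r(u)\ge b'-3\gamma/8-\gamma/32\ge a'.$$
If $s\ge e^{\gamma/32}t_*$, the grid times in $[e^{-\gamma/32}s,s)$ are at least $t_*$ and are not good, so (R) holds at all of them. If $s<e^{\gamma/32}t_*$, every grid time $u\in[e^{-\gamma/32}t_0,t_0)$ has $\log(s/u)\le\gamma/8$, so (F) holds at all of them. Each of these intervals has length $\gamma/32-o(1)$. ∎

### C.2 The alarm

Let $N=\lceil L\rceil$. The seed $\omega$ consists of $N$ independent arrays of Brownian increments. On input $(y,t)$ with $t\in[t_0/2,2t_1]$, use each array to run (1) with drift $\hat m_0$ until time $2t_1$. Each run starts from the state $y$ at the last grid time not exceeding $t$.

The backward pass on each simulated path gives a candidate at its starting time. Set $A(y,t)=1$ if one of these $N$ candidates is a witness for $(y,t)$. Let $v(y,t)$ be the first witness of type (I), or $0$ if there is none. At other times set $A=0$ and $v=0$. Both functions are polytime.

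Fix a grid time $t$ and condition on $\hat y^0_t$. By the Markov property, $z_t$ and the $N$ simulated candidates are independent and identically distributed. If each is a witness with conditional probability $\pi$, then
$$\mathbb P\big(z_t\text{ is a witness},\ A(\hat y^0_t,t)=0\big)=\mathbb E[\pi(1-\pi)^N]\le1/N.$$
The missed times thus have expected length $O(\log d)/N=o(1)$. Lemma C.1 and Markov's inequality give (4) with $c_0=\gamma/50$. Theorem 3 now supplies a drift $\hat m$ satisfying M1 and M3.

### C.3 Noised data

Fix $t\in[t_0/2,2t_1]$. By (5), except with probability $e^{-L^2/2}$,
$$\sup_{z\in S}|r_t(z,y_t)-\langle z,x\rangle|\le\rho_t.\tag{13}$$
On this event, witnesses have the following consequences.

* Type (E) implies $\langle\Pi(y_t,t),x\rangle<b$. This has probability $O(\eta)$.
* Type (F) implies that the simulated candidate with the largest $r_t$ has correlation at least $a$ with $x$. That candidate is a polytime $S$-valued estimator, so this has probability $O(\eta)$.
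* Type (R) implies the event in Assumption 2, which has probability $O(\eta)$.
* Type (I) implies $\langle v,\hat m_0-x\rangle\ge1/L$.

Thus the event that (13) holds, $A=1$ and $v=0$ has probability $O(\eta)$, uniformly in $t$. Outside this event and the exceptional events, Theorem 3(i) gives $\|\hat m-x\|\le\|\hat m_0-x\|$. At times outside $[t_0/2,2t_1]$, the two drifts agree off the exceptional event of Theorem 3. This proves the first claim of M2.

The exceptional events of (13) and of Theorem 3(i) contribute $O(e^{-2L})$ to each time integral below, because all vectors involved are bounded. The remaining contribution to (3) is at most
$$\int_{t_0/2}^{2t_1}\frac{4L^{36}}t\,O(\eta)\,dt\le L^{37}\eta.$$

For Theorem 2 we have $v\equiv0$. The first inequality of Theorem 3(i) shows that $\hat m=\hat m_0$ when $A=0$, off the exceptional event. Integrating the same inequality bounds $\mathcal D$. This proves Theorem 2.

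For the last claim of Theorem 1, consider the polytime drift $m'=\hat m_0-v/L$. On the event (13),
$$\|m'-x\|^2\le\|\hat m_0-x\|^2-L^{-2}\mathbf 1\{v\ne0\}.$$
So $\zeta$-optimality implies
$$\int_{t_0/2}^{2t_1}\mathbb P\big(v(y_t,t)\ne0\big)\frac{dt}t\le L^2\zeta+O(L^3e^{-L^2/2}).$$
Integrating the first inequality of Theorem 3(i) gives $\mathcal D(\hat m,\hat m_0)\le2L^{38}\zeta+L^{37}\eta+e^{-L}$. ∎

## D Proofs of Corollaries 3.1–3.3

Throughout this appendix, $L=(\log d)^2$.

### D.1 Auxiliary lemma

**Lemma D.1.** *Let $\mu$ be uniform on an orbit $S\subseteq\mathsf B$ of a finite group of orthogonal maps. Assume that group elements can be sampled uniformly, applied and inverted in polynomial time.*

*Suppose that, for a constant $D$ and infinitely many $d$, a polytime $S$-valued estimator $f$ has $\mathbb P(\langle f(y_t,t),x\rangle\ge a)\ge d^{-D}$ at some $t\le t_0$. Here $a$ and $t$ may depend on $d$. Then, along those $d$, some polytime $S$-valued estimator $f'$ satisfies $\langle f'(y_{2t_0}),x\rangle\ge a-2\rho_{2t_0}$ w.h.p.*

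*Proof.* Conjugate $f$ by a uniform group element. Its success probability is then the same number $p\ge d^{-D}$ for every $x\in S$. Fix $x$, and let $\varphi(g)\in[0,1]$ be its success probability on the input $tx+\sqrt t\,g$.

Put $\varrho^2=t/(2t_0)\le1/2$. From $y_{2t_0}=2t_0x+\sqrt{2t_0}\,g$ and a fresh standard Gaussian $g'$, form
$$\varrho^2y_{2t_0}+\sqrt{t(1-\varrho^2)}\,g'=tx+\sqrt t\big(\varrho g+\sqrt{1-\varrho^2}\,g'\big).$$
Given $g$, the estimator succeeds on this input with probability $T_\varrho\varphi(g)$, where $T_\varrho$ is the Ornstein–Uhlenbeck operator.

Borell's reverse hypercontractive inequality [Bor82] states that, under Gaussian measure, $\|T_\varrho\varphi\|_s\ge\|\varphi\|_r$ whenever $\varphi\ge0$, $s<r<1$ and $\varrho^2\le(1-r)/(1-s)$. Take $r=1/3$ and $s=-1/3$. Since $\|\varphi\|_{1/3}\ge p^3$, we get $\mathbb E(T_\varrho\varphi)^{-1/3}\le1/p$. By Markov's inequality, $T_\varrho\varphi(g)\ge(p/d)^3$ with probability at least $1-1/d$.

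Hence, w.h.p., one of $\lceil d^{3D+4}\rceil$ independent trials succeeds. Return the trial output $z$ that maximizes $\langle z,y_{2t_0}\rangle$. By (5), w.h.p. this selection loses at most $2\rho_{2t_0}$ in correlation with $x$. ∎

### D.2 Proof of Corollary 3.1

Let $S=\{v^{\otimes q}:v\in B_{n,k}\}$ and $H=k\log(2en/k)$. Then $\log|B_{n,k}|\le H=O(n)$. Take
$$a=1-\beta/4,\qquad b=1-\beta/8,\qquad t_0=CH/2,\qquad t_1=C'n^{q-1},$$
choosing first $C$ and then $C'$ large. We check both assumptions with $\eta=d^{-D}$, for arbitrary $D$.

*Width.* We have $w(S)\le2\sqrt H$, which gives condition 1. The lower bound on $k$ gives $L^{200}\le t_0$.

*Hardness.* Signed permutations act transitively on $S$. If condition 2 failed, Lemma D.1 would give a unit-norm estimator at time $CH$ with correlation at least $a-\gamma/16$ w.h.p., along a subsequence. Its mean square error would be at most $\beta/2+\gamma/8+o(1)<\beta$, a contradiction.

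*Easy phase.* By (5), for each $t\ge t_0$, except with probability $e^{-L^2/2}$,
$$\max_{v,v'\in B_{n,k}}\big|\langle v'\otimes v^{\otimes(q-1)},W_t/t\rangle\big|\le\epsilon:=3\sqrt{H/t_0}.\tag{14}$$
Unfold $y_t/t$ into an $n\times n^{q-1}$ matrix. Except with probability $e^{-L^2/2}$, its noise part has operator norm at most $3\sqrt{n^{q-1}/t}$. By Wedin's perturbation bound, for $t\ge t_1$ its top left singular vector is then within $O(C'^{-1/2})$ of $\pm u$.

Round this vector to a nearest point $v\in B_{n,k}$, by keeping the signs of its $k$ largest entries in absolute value. This at most doubles the distance. Let $\Pi$ be whichever of $(\pm v)^{\otimes q}$ has the larger inner product with $y_t$. By (14), condition 3 holds for large $C,C'$.

*Refinement.* Given $z=v^{\otimes q}$, let $v'\in B_{n,k}$ maximize $\langle v'\otimes v^{\otimes(q-1)},y\rangle$, and set $R(z,y,t)=v'^{\otimes q}$. This maximization is again done by sorting.

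Suppose $\langle v,u\rangle^q\ge a\ge3/4$, and put $\lambda=\langle v,u\rangle^{q-1}$. Then $|\lambda|\ge3/4$, and $\lambda>0$ if $q$ is odd. Comparing $v'$ with $\operatorname{sign}(\lambda)u$ and using (14) gives $\lambda\langle v',u\rangle\ge|\lambda|-2\epsilon$. Hence $\langle v',u\rangle^q\ge1-3q\epsilon\ge b$ for large $C$.

Theorem 2 now applies. Its construction does not depend on $\eta$, so one drift works for all $D$. ∎

### D.3 Proof of Corollary 3.2

Use Section D.2 with $q=2$ and $\beta=0.4$, so that $a=0.9$ and $b=0.95$. Only condition 2 needs a new proof. Suppose that, for infinitely many $n$, an estimator achieves correlation $a$ with probability $p\ge n^{-O(1)}$ at some $t\le t_0$.

*Removing the diagonal.* Let $x^\circ$ be $x$ with its diagonal set to zero, and let $y^\circ_t=tx^\circ+W_t$. Given $x$, the density of $y_t$ with respect to $y_t^\circ$ has second moment $e^{t/k}=n^{O(1)}$. By Cauchy–Schwarz, the estimator still succeeds on $y_t^\circ$ with probability at least $p^2e^{-t/k}\ge n^{-O(1)}$.

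Deleting diagonals changes inner products within $S$ by at most $1/k$. Apply Lemma D.1 to the law of $x^\circ$. From $y^\circ_{2t_0}$ we obtain, w.h.p., a vector $v\in B_{n,k}$ with $\langle v,u\rangle^2\ge0.81$. The supports of $u$ and $v$ then share at least $0.9k$ points.

*Producing $y^\circ_{2t_0}$ from a graph.* We use the rejection kernel of [MW15, BBH18]. Put $\lambda=2\sqrt{t_0}/k$, and let $\psi_\lambda$ be the density of $\mathsf N(\lambda,1)$. For each pair $i<j$, draw $X_{ij}$ from $\psi_\lambda$ if the edge is present. Otherwise draw it, by rejection sampling, from the density proportional to $(2\psi_0-\psi_\lambda)_+$.

For a pair not contained in the clique, the law of $X_{ij}$ is within total variation
$$\int(\psi_\lambda-2\psi_0)_+\le e^{-\Omega(1/\lambda^2)}=o(n^{-2})$$
of $\psi_0$, because $\lambda^2=O(\log n/k)$.

Take independent uniform signs $\sigma_i$ and standard Gaussians $G_{ij}$. Set the entries $(i,j)$ and $(j,i)$ to $\sqrt{t_0}\,\sigma_i\sigma_j(X_{ij}\pm G_{ij})$, and fill the diagonal with independent $\mathsf N(0,2t_0)$ variables. Jointly with the signed, normalized clique indicator $u$, this matrix has the law of $(y^\circ_{2t_0},u)$ up to $o(1)$ in total variation.

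*Recovering the clique.* W.h.p., every vertex outside the clique has at most $0.6k$ neighbours in it, and hence at most $0.7k$ neighbours in the support of $v$. Every clique vertex has at least $0.9k-1$ neighbours in that support. Thresholding at $0.8k$ recovers the clique w.h.p. for infinitely many $n$, a contradiction. ∎

### D.4 Proof of Corollary 3.3

For (i), take $b=1$. Condition 1 follows from $w(S)\le\sqrt{2\log(2|S|)}$, and $t_0=O(d)\le t_1$. Let $\Pi(y,t)=\operatorname{sign}(y)/\sqrt d$ if this vector lies in $S$, and let it be a fixed element of $S$ otherwise. For $t\ge dL^2$, it equals $x$ except with probability at most $de^{-L^2/2}$. This gives condition 3.

For (ii), take $a=1-\delta$, $b=1$ and $t_0=5000d/\delta^2$. Conditions 1 and 3 hold as in (i). Distinct codewords have inner product at most $1-2\delta<a-\gamma/16$, so Assumption 2 holds with $R(z,y,t)=z$. The code acts transitively on itself by sign changes. By Lemma D.1, a failure of condition 2 with $\eta=d^{-D}$ would give exact decoding w.h.p. at time $2t_0$ along a subsequence, contrary to the hypothesis. ∎
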